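# Largest δ-Biclusters in Rank r: A Quadratic Exponent, Tight under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Church showed that finding the largest square δ-bicluster of a matrix is NP-hard. We determine how this difficulty depends on the rank $r$ of the matrix. For every fixed rational $\delta>0$, the problem is W[1]-hard with parameter $r$. Under the Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that, for every sufficiently large fixed $r$, it has no $O(n^{cr^2})$-time algorithm, where $n$ is the larger dimension of the matrix. An exact algorithm with exponent $r^2+O(r)$ matches this up to a constant factor in the exponent. The same bounds hold when size means area or perimeter, although the perimeter problem is polynomial for $\delta=0$. If the score or the side length is relaxed by any fixed fraction (with the side rounded down), an exponent of $O(r)$ suffices.

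**Keywords:** biclustering, mean squared residue, matrix rank, parameterized complexity

## Introduction

A bicluster of an expression matrix is a set of genes together with a set of conditions under which those genes rise and fall together. Cheng and Church (2000) scored such a submatrix by its *mean squared residue*, the mean squared error left after row and column effects have been fitted. They called it a *δ-bicluster* when the score is at most $\delta$. Their Theorem 1 says that finding the largest square δ-bicluster is NP-hard.

That theorem concerns arbitrary matrices. Expression data are often modeled by a small number of underlying factors (Alter, Brown, and Botstein, 2000), so it is natural to ask how much of the difficulty remains when the rank $r$ is small.

Cheng and Church reduced from the balanced biclique problem, about which much more is now known. Peeters (2003) proved that maximizing the area of a biclique is NP-hard. Lin (2018) proved that the balanced problem is W[1]-hard with the side as parameter. Manurangsi (2017) ruled out $n^{1-\varepsilon}$-approximations for both problems, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. These results do not address the rank. They also concern constant submatrices, whose score is zero, and we shall see that in low rank a positive threshold is harder than a zero threshold.

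The closest earlier work is on optimization in small dimension. Punnen, Sripratak, and Karapetyan (2012) solved bipartite 0-1 quadratic programs of fixed rank in polynomial time. Bernholt and Fischer (2004) did the same for the minimum covariance determinant in fixed dimension. For principal component analysis with outliers in dimension $d$, Fomin *et al.* (2019) gave an $n^{O(d^2)}$ algorithm and excluded time $f(d)n^{o(d)}$ under ETH. Froese *et al.* (2026) proved lower bounds with exponent linear in the dimension for zonotope containment and related problems. We know of no earlier lower bound for δ-biclusters whose exponent grows with the rank.

In this article, we show that under ETH the optimal exponent for a largest δ-bicluster is $\Theta(r^2)$, for every fixed rational $\delta>0$ (Theorems 1 and 2). The lower bound comes from a polynomial-time reduction that encodes a clique of $q^2$ vertices in a matrix of rank at most $2q+2$. It implies the theorem of Cheng and Church, and it covers side, area, and perimeter at once. The perimeter case has no counterpart for bicliques, where bipartite matching solves the problem, as Cheng and Church pointed out.

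The following sections give the reduction, then the exact algorithm, and then approximation algorithms with exponent $O(r)$ (Theorems 3 and 4).

## Methods

Matrices have rational entries. We write $n\ge2$ for the larger of the numbers of rows and columns, and $r$ for an upper bound on the rank, with $1\le r\le n$. The running times of our algorithms omit a factor that is polynomial in the input length, with degree independent of $r$.

**Definition 1.** Let $I$ and $J$ be non-empty sets of rows and columns of $A=(a_{ij})$. Write $a_{iJ}$, $a_{Ij}$, and $a_{IJ}$ for the row means, the column means, and the overall mean of the submatrix $(I,J)$. Its *score* is

$$H(I,J)=\frac1{|I||J|}\sum_{i\in I,\,j\in J}(a_{ij}-a_{iJ}-a_{Ij}+a_{IJ})^2. \tag{1}$$

It is a *δ-bicluster* if $H(I,J)\le\delta$. The *square problem* asks for a δ-bicluster with $|I|=|J|$ as large as possible. The *area problem* maximizes $|I||J|$, and the *perimeter problem* maximizes $|I|+|J|$, over all δ-biclusters. □

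The residues are an orthogonal projection of the submatrix. Expanding (1) therefore gives, with all sums taken over $I$ and $J$,

$$\sum_{i,j}a_{ij}^2-\frac1{|J|}\sum_i\Big(\sum_j a_{ij}\Big)^2-\frac1{|I|}\sum_j\Big(\sum_i a_{ij}\Big)^2\ \le\ |I||J|\,H(I,J)\ \le\ \sum_{i,j}a_{ij}^2. \tag{2}$$

We use the following published facts. Deciding whether a graph has a clique of $t$ vertices is NP-hard (Karp, 1972) and W[1]-hard with parameter $t$ (Downey and Fellows, 1995). ETH states that for some $s_0>0$, 3-SAT with $\nu$ variables has no $O(2^{s_0\nu})$-time algorithm. It implies that for some $s_1>0$, 3-colorability of graphs with $\nu$ vertices has no $O(2^{s_1\nu})$-time algorithm (Impagliazzo, Paturi, and Zane, 2001).

### Clique Encoding

We first express the clique problem as an integer program. Its variables will later count selected rows and columns. The vertices of the clique are placed in a $q\times q$ array $Z$, and the array is inspected through bilinear forms $p^{\mathsf T}Zw$. Thus $q^2$ vertices need only $2q$ dimensions. Reading several vertex labels from one linear form is also the idea behind the reduction of Froese *et al.* (2026), where the dimension is linear in the clique size.

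Let $G$ be a simple graph on $\{1,\dots,N\}$, and let $q\ge2$ be a power of two. Put

$$\lambda=2N+1,\qquad \mu=5q^4\lambda^8,\qquad R=2q^2\lambda^4,$$

$$\gamma=8\mu q^2+32(q-1)^2(1+\lambda^2+\lambda^4+\lambda^6).$$

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. A *type* is a triple $g=(\alpha,\beta,\pm)$ with $\alpha,\beta\in\{1,\dots,q\}$. Its vector is $u_g=(e_\alpha,\pm e_\beta)\in\mathbb Z^{2q}$.

A *test* $h$ has a vector $v_h=(p_h,w_h)\in\mathbb Z^q\times\mathbb Z^q$. There are two kinds.

* *Local tests.* For all ordered pairs $\alpha\ne\alpha'$ and $\beta\ne\beta'$, and all signs $\rho,\sigma,\tau\in\{\pm1\}$, there is one test with
$$p=e_\alpha+\sigma\lambda e_{\alpha'},\qquad w=\rho\,(e_\beta+\tau\lambda^2e_{\beta'}).$$
It is a *checking test* if $\rho=\sigma=\tau=1$.
* *Flat tests.* Take the $q\times q$ Sylvester–Hadamard matrix, whose rows are orthogonal and have entries $\pm1$. For each ordered pair $(p,w)$ of its rows, equal or not, there are $\mu$ tests with vector $(p,w)$ and $\mu$ tests with vector $(p,-w)$.

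Each test has a penalty $\pi_h:\mathbb Z\to\{0,1\}$. For a checking test, $\pi_h(y)=0$ exactly when

$$y=-4(z_0+\lambda z_1+\lambda^2z_2+\lambda^3z_3) \tag{3}$$

for some four pairwise adjacent vertices $z_0,\dots,z_3$ of $G$. For all other tests, $\pi_h$ is identically zero.

Set $W_{gh}=(u_g\cdot v_h)^2$. A pair of integer vectors $x=(x_g)$ and $y=(y_h)$ is *admissible* if all $|x_g|\le N$ and all $|y_h|\le R$. Define the integer-valued function

$$F(x,y)=2\gamma\sum_gx_g^2+\sum_h\big(y_h^2+\pi_h(y_h)\big)+2\sum_{g,h}W_{gh}x_gy_h. \tag{4}$$

**Lemma 1.** If $G$ has a clique of $q^2$ vertices, then some admissible pair has $\sum_gx_g=\sum_hy_h=0$ and $F(x,y)=0$. Otherwise, $F(x,y)\ge1$ for every admissible pair with

$$\sum_gx_g+\sum_hy_h=0. \tag{5}$$

*Proof.* Let $(x,y)$ be admissible and satisfy (5). Define $q\times q$ matrices $X$ and $P$ by

$$X_{\alpha\beta}=x_{(\alpha,\beta,+)}-x_{(\alpha,\beta,-)},\qquad P_{\alpha\beta}=x_{(\alpha,\beta,+)}+x_{(\alpha,\beta,-)}.$$

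Let $s=\sum_gx_g=\sum_{\alpha,\beta}P_{\alpha\beta}$. In the Frobenius norm, $2\sum_gx_g^2=\|X\|^2+\|P\|^2$.

For each test put $\ell_h=\sum_gW_{gh}x_g-2s$. If $v_h=(p,w)$, then $W_{gh}=(p_\alpha\pm w_\beta)^2$, so

$$\ell_h=2p^{\mathsf T}Xw+Q_h,\qquad Q_h=\sum_{\alpha,\beta}P_{\alpha\beta}\,(p_\alpha^2+w_\beta^2-2). \tag{6}$$

We compute $\sum_h\ell_h^2$. By orthogonality of the Hadamard rows, the sum of $(p^{\mathsf T}Xw)^2$ over the flat tests is $2\mu q^2\|X\|^2$. For a local test,

$$p^{\mathsf T}Xw=\rho\big(X_{\alpha\beta}+\sigma\lambda X_{\alpha'\beta}+\tau\lambda^2X_{\alpha\beta'}+\sigma\tau\lambda^3X_{\alpha'\beta'}\big). \tag{7}$$

When the square of (7) is summed over the signs, the cross terms cancel. The local tests therefore contribute $8(q-1)^2(1+\lambda^2+\lambda^4+\lambda^6)\|X\|^2$.

The tests are paired by $(p,w)\leftrightarrow(p,-w)$. This pairing negates $p^{\mathsf T}Xw$ and preserves $Q_h$, so the mixed terms from (6) cancel as well. Hence

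$$\sum_h\ell_h^2=\gamma\|X\|^2+\sum_hQ_h^2. \tag{8}$$

By (5), the last term of (4) equals $2\sum_hy_h\ell_h-4s^2$. Completing squares and using (8), we obtain

$$F(x,y)=\sum_h\Big[(y_h+\ell_h)^2+\pi_h(y_h)\Big]+\Big[\gamma\|P\|^2-\sum_hQ_h^2-4s^2\Big]. \tag{9}$$

A flat test has $Q_h=0$. For a local test, $|p_\alpha^2+w_\beta^2-2|\le2\lambda^4$, so $Q_h^2\le4q^2\lambda^8\|P\|^2$ by the Cauchy–Schwarz inequality. There are at most $8q^4$ local tests. Also $s^2\le q^2\|P\|^2$ and $\gamma\ge40q^6\lambda^8$. The last bracket of (9) is thus at least

$$(40q^6\lambda^8-32q^6\lambda^8-4q^2)\|P\|^2\ge\|P\|^2,$$

and it vanishes when $P=0$.

Write $Z_{\alpha\beta}=x_{(\alpha,\beta,+)}$, so that $X=2Z$ when $P=0$. We have shown that $F\ge0$, with equality if and only if

$$P=0,\qquad y_h=-4p_h^{\mathsf T}Zw_h\ \text{ and }\ \pi_h(y_h)=0\ \text{ for all }h. \tag{10}$$

Suppose (10) holds. Representations in base $\lambda$ with digits in $\{-N,\dots,N\}$ are unique. Comparing (3) with (7) shows that the four entries of every $2\times2$ submatrix of $Z$ are pairwise adjacent vertices. Any two positions of $Z$ lie in such a submatrix. The entries of $Z$ are therefore pairwise adjacent, and in particular distinct. They form a clique of $q^2$ vertices, which proves the second assertion.

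Conversely, arrange a clique of $q^2$ vertices in an array $Z$. Set $x_{(\alpha,\beta,\pm)}=\pm Z_{\alpha\beta}$ and $y_h=-4p_h^{\mathsf T}Zw_h$. Then $|y_h|\le4Nq^2\le R$ for a flat test, and $|y_h|\le4N(1+\lambda)(1+\lambda^2)=2(\lambda^4-1)\le R$ for a local test. Clearly $\sum_gx_g=0$, and the pairing of tests gives $\sum_hy_h=0$. Condition (10) holds, so $F=0$. □

### From Counts to Submatrices

**Definition 2.** A *priced matrix* is an $m_1\times m_2$ integer matrix $B=(b_{ij})$ with an integer price $c_i$ for each row and $d_j$ for each column. For sets $I$ of rows and $J$ of columns, possibly empty,

$$\operatorname{cost}(I,J)=\sum_{i\in I,\,j\in J}b_{ij}^2+\sum_{i\in I}c_i+\sum_{j\in J}d_j.$$

A *priced instance* also has integers $1\le k_1\le m_1$, $1\le k_2\le m_2$, and $T$. It is *positive* if some $(I,J)$ with $|I|=k_1$ and $|J|=k_2$ costs at most $T$. It is *negative* if every $(I,J)$ with $|I|+|J|=k_1+k_2$ costs at least $T+1$. Its *magnitude* is

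$$\Phi=m_1+m_2+|T|+\sum_{i,j}b_{ij}^2+\sum_i|c_i|+\sum_j|d_j|.\qquad\square$$

**Lemma 2.** In time $(qN)^{O(1)}$ one can construct a priced instance of rank at most $2q$ and magnitude $(qN)^{O(1)}$ that is positive if $G$ has a clique of $q^2$ vertices and negative otherwise.

*Proof.* Create $2N$ rows for each type $g$ and $2R$ columns for each test $h$. Where they meet, put the entry $2u_g\cdot v_h$. The rank is at most $2q$. For integers $0\le\xi\le2N$ and $0\le\eta\le2R$, define

$$\varphi_g(\xi)=4\gamma(\xi-N)^2-4R\xi\sum_hW_{gh},$$

$$\psi_h(\eta)=2(\eta-R)^2+2\pi_h(\eta-R)-4N\eta\sum_gW_{gh}.$$

Give the $i$th row of type $g$ the price $\varphi_g(i)-\varphi_g(i-1)$, and the $j$th column of test $h$ the price $\psi_h(j)-\psi_h(j-1)$.

The second differences of $\varphi_g$ are positive. Those of $\psi_h$ are at least $4+2(-2)=0$, because $\pi_h$ takes values in $\{0,1\}$. So prices are nondecreasing within each group. Among selections with $\xi_g$ rows of each type and $\eta_h$ columns of each test, initial segments are therefore cheapest. Their cost is

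$$4\sum_{g,h}W_{gh}\xi_g\eta_h+\sum_g\big(\varphi_g(\xi_g)-\varphi_g(0)\big)+\sum_h\big(\psi_h(\eta_h)-\psi_h(0)\big). \tag{11}$$

Substitute $x_g=\xi_g-N$ and $y_h=\eta_h-R$. Then (11) equals $2F(x,y)+T$, where

$$T=-4NR\sum_{g,h}W_{gh}-\sum_g\varphi_g(0)-\sum_h\psi_h(0).$$

Take $k_1=m_1/2$ and $k_2=m_2/2$. Then $|I|-k_1=\sum_gx_g$ and $|J|-k_2=\sum_hy_h$, and Lemma 1 gives both cases. All numbers used are bounded by a fixed polynomial in $q$ and $N$. □

The next lemma removes the prices and replaces the sum of squares by the score (1). We call a row or a column a *line*.

**Lemma 3.** Given a priced instance, one can compute $K_0\le\Phi^{O(1)}$ with the following property. For every integer $K\ge K_0$, one can construct in time $K^{O(1)}$ an integer matrix $A$ and a rational $\delta_0>0$ such that:

1. $K\le n\le2K$ and $\operatorname{rank}A\le\operatorname{rank}B+2$, and $\delta_0$ and the entries of $A$ have $O(\log K)$ bits;
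2. if the instance is positive, some $K\times K$ submatrix has score at most $\delta_0$;
3. if the instance is negative, every submatrix with $|I|+|J|\ge2K$ has score at least $(1+1/K)\delta_0$.

*Proof.* Put $m=m_1+m_2$, $k=k_1+k_2$, $L=8\Phi^2$, and $S_0=T+kL/2$. The number $S_0$ is a positive integer.

Start with the matrix $2LB$, whose lines we call *original*. Add $2L$ *anchor* columns, each with entry $L+c_i$ in original row $i$. Add $2L$ anchor rows, each with entry $L+d_j$ in original column $j$. Anchor rows meet anchor columns in zeros. These additions raise the rank by at most two.

Let $\Gamma$ be the sum of the absolute values of all entries so far, and set

$$K_0=2\Gamma^2+2L+m+3m(4S_0+2).$$

For $K\ge K_0$, append zero lines until there are $K+m_1-k_1$ rows and $K+m_2-k_2$ columns. This is $A$. Let

$$\delta_0=\frac{L^2(4S_0+1)}{K^2}.$$

Assertion 1 is immediate.

Write $S(I,J)=(4L^2)^{-1}\sum_{i\in I,j\in J}a_{ij}^2$, and let $I_0$ and $J_0$ be the original parts of $I$ and $J$. Suppose all anchors are selected. An original row $i\in I_0$ then contributes $(L+c_i)^2/(2L)$ through the anchor columns, and similarly for columns. Therefore

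$$S(I,J)=\operatorname{cost}(I_0,J_0)+\frac L2\big(|I_0|+|J_0|\big)+\theta,\qquad 0\le\theta\le\frac{\Phi^2}{2L}=\frac1{16}. \tag{12}$$

Omitting one anchor lowers $S$ by at most $m$, since an anchor has at most $m$ nonzero entries, each at most $2L$ in absolute value.

For a positive instance, take its selection together with all anchors and all zero lines. This submatrix is $K\times K$ and has $S\le S_0+1/16$. By (2), its score is at most $\delta_0$.

For a negative instance, suppose $|I|+|J|\ge2K$. The matrix has $2K+m-k$ lines, so at most $m-k$ are omitted. At least $k$ original lines are thus selected. If exactly $k$ are selected, then no anchor is omitted, and (12) gives $S\ge S_0+1$. If more are selected, then

$$S\ge-\Phi+\frac{(k+1)L}2-m^2\ge\frac{kL}2+3\Phi^2-\Phi\ge S_0+1.$$

Both $|I|$ and $|J|$ lie between $K-m$ and $K+m$. The two terms subtracted in (2) therefore total at most $2\Gamma^2/(K-m)\le1$. Moreover,

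$$\Big(1+\frac mK\Big)^2\le1+\frac{3m}K\le\frac{4S_0+3}{4S_0+2}.$$

It follows that

$$H(I,J)\ge\frac{L^2(4S_0+3)}{(K+m)^2}\ge\frac{L^2(4S_0+2)}{K^2}\ge\Big(1+\frac1K\Big)\delta_0,$$

where the last step uses $K\ge4S_0+1$. □

**Theorem 1.** Fix a rational $\delta>0$. The following hold for each of the square, area, and perimeter problems, even when the entries have $O(\log n)$ bits.

1. For every fixed $\kappa>0$, the problem is NP-hard on matrices of rank at most $n^\kappa$.
2. The problem is W[1]-hard with the rank as parameter.
3. Under ETH, there is a constant $c>0$ such that, for every sufficiently large fixed $r$, no algorithm solves the problem on matrices of rank at most $r$ in time $O(n^{cr^2})$. In particular, there is no algorithm with running time $f(r)n^{o(r^2)}$, for any function $f$.

*Proof.* Apply Lemmas 2 and 3 to $G$ and $q$. Multiply $A$ by a rational $\omega>0$ such that

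$$\omega^2\delta_0\le\delta<\omega^2(1+1/K)\delta_0.$$

The permitted values form an interval with right endpoint $\sqrt{\delta/\delta_0}$ and length at least $\sqrt{\delta/\delta_0}/(4K)$. Bisection therefore finds such an $\omega$ with $O(\log K)$ bits.

The resulting matrix has rank at most $2q+2$. If $G$ has a clique of $q^2$ vertices, the matrix has a $K\times K$ δ-bicluster. If not, every δ-bicluster has $|I|+|J|<2K$, and hence also $|I||J|<K^2$. Solving any of the three problems distinguishes these cases.

Given a clique instance with target $1\le t\le N$, let $q$ be the least power of two that is at least $\max(2,\sqrt t)$. Add $q^2-t$ vertices adjacent to all other vertices. The construction is then a polynomial-time reduction with rank at most $4\sqrt t+2$. This proves assertion 2. Taking also $K\ge(2q+2)^{1/\kappa}$ proves assertion 1.

For assertion 3 we use the standard passage from coloring to clique (see Cygan *et al.*, 2015). Fix $r\ge6$, and let $q$ be the largest power of two with $2q+2\le r$. Then $q\ge r/6$. Given a graph with $\nu$ vertices, split them into $q^2$ blocks of size at most $\lceil\nu/q^2\rceil$. We may assume that every block is 3-colorable.

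Let $G$ have one vertex for each proper 3-coloring of each block. Join two colorings of different blocks when their union is proper. Then $G$ has a clique of $q^2$ vertices exactly when the given graph is 3-colorable, and $N\le3q^2\,3^{\nu/q^2}$.

Take $K=K_0$. There is an absolute constant $c_0$ such that, for fixed $r$, both $n$ and the construction time are $O(2^{c_0\nu/q^2})$. An $O(n^{cr^2})$ algorithm would decide 3-colorability in time

$$O\big(2^{c_0\nu/q^2}+2^{36cc_0\nu}\big).$$

For $c=s_1/(36c_0)$ and all sufficiently large $r$, this is $O(2^{s_1\nu})$, contrary to ETH. □

### Exact Search

Gaussian elimination gives vectors $u_i,v_j\in\mathbb Q^r$ with $a_{ij}=u_i\cdot v_j$. Let $\bar u_I$ be the mean of the $u_i$ over $I$, and let

$$C_I=\frac1{|I|}\sum_{i\in I}(u_i-\bar u_I)(u_i-\bar u_I)^{\mathsf T}.$$

Define $\bar v_J$ and $C_J$ in the same way from the $v_j$. The residue in (1) equals $(u_i-\bar u_I)\cdot(v_j-\bar v_J)$, so

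$$H(I,J)=\operatorname{tr}(C_IC_J). \tag{13}$$

The next two lemmas adapt known arguments. A subset of minimum variance consists of the points nearest its own mean (Aggarwal *et al.*, 1991). An unknown quadratic form can be handled by enumerating over its coefficients (Bernholt and Fischer, 2004; Fomin *et al.*, 2019).

**Lemma 4.** Given at most $n$ rational affine functions of $D$ variables, one can list at most $n^{2D}$ orderings of them, in time $n^{2D}$, such that at every point of $\mathbb R^D$ some listed ordering is nondecreasing.

*Proof.* Each pair of functions with nonconstant difference defines a hyperplane on which they agree. These hyperplanes cut space into at most $\big(\binom n2+1\big)^D\le n^{2D}$ open cells. Insert the hyperplanes one at a time, and use linear programming to maintain the cells and an interior point of each. Sort the functions at each interior point. The ordering remains valid on the closure of its cell, and these closures cover $\mathbb R^D$. □

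**Lemma 5.** Let $k$ be a positive integer not exceeding the number of rows.

1. For a given rational positive semidefinite matrix $M$, a set $I$ of $k$ rows minimizing $\operatorname{tr}(C_IM)$ can be found in time $n^{2r}$.
2. In time $n^{r(r+3)}$ one can list a family $\mathcal I_k$ of at most $n^{r(r+3)}$ sets that contains such a minimizer for every positive semidefinite $M$.

The same holds for columns.

*Proof.* We have

$$\operatorname{tr}(C_IM)=\min_{z}\frac1k\sum_{i\in I}(u_i-z)^{\mathsf T}M(u_i-z),$$

and the minimum is attained at $z=\bar u_I$. Let $z$ be the mean of an optimal set. Any $k$ rows with the smallest values of $(u_i-z)^{\mathsf T}M(u_i-z)$ are then also optimal. These values are ordered in the same way as

$$f_i=u_i^{\mathsf T}Mu_i-2u_i^{\mathsf T}Mz.$$

For fixed $M$, each $f_i$ is affine in the $r$ coordinates of $z$. For unknown $M$, it is linear in the $r(r+3)/2$ numbers that specify $M$ and the vector $Mz$. In each case apply Lemma 4 and take the first $k$ rows of every ordering. For assertion 1, keep the best of these sets. □

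**Algorithm 1 (Exact Search).**

**Input:** a rational matrix $A$ of rank at most $r$, and a shape $k\times l$.

**Output:** a $k\times l$ submatrix of minimum score.

**Initialization:** factor $A$ and compute $\mathcal I_k$.

**Iteration** over $I\in\mathcal I_k$:

1. Use Lemma 5 with $M=C_I$ to find $l$ columns $J$ minimizing $\operatorname{tr}(C_JC_I)$.
2. Keep $(I,J)$ if its score is the smallest so far.

**Theorem 2.** For every rational $\delta\ge0$, the square, area, and perimeter problems on matrices of rank at most $r$ can be solved in time $n^{r^2+5r}$.

*Proof.* Let $(I^*,J^*)$ have minimum score for a given shape. By (13) and Lemma 5 with $M=C_{J^*}$, some $I\in\mathcal I_k$ has $H(I,J^*)\le H(I^*,J^*)$. Step 1 finds optimal columns for this $I$, so Algorithm 1 is correct. It takes time $n^{r(r+3)}n^{2r}$. Run it for all shapes, of which there are at most $n^2$, and compare the scores with $\delta$. □

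### Approximate Search

To approximate the score, it is enough to approximate $C_J$. We show that this requires guessing only $2r$ columns, $r$ scales, and a matrix from a grid independent of $n$. The proof uses a basis of maximum determinant, as in the barycentric spanners of Awerbuch and Kleinberg (2008). We write $M\preceq M'$ when $M'-M$ is positive semidefinite.

**Lemma 6.** For rational $0<\eta<1$, one can list in time $(2r/\eta)^{O(r^2)}n^{O(r)}$ a family $\mathcal M_\eta$ of rational positive semidefinite matrices with the following property. For every non-empty column set $J$, some $M\in\mathcal M_\eta$ satisfies

$$(1-\eta)C_J\preceq M\preceq(1+\eta)C_J. \tag{14}$$

*Proof.* List the zero matrix and, for $1\le s\le r$, all matrices $EYE^{\mathsf T}$ of the following form.

* $E$ has $s$ columns, each equal to $2^{-b}(v_j-v_{j'})$ for some $j,j'$ and some integer $0\le b\le2\log_2n$.
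* $Y$ is an $s\times s$ positive semidefinite matrix whose entries are multiples of $\eta/(4r^2)$ in $[-2r^2,2r^2]$.

The list has the stated size.

Let $C=C_J$ have rank $s$. If $s=0$, take $M=0$. Otherwise, give the range of $C$ the norm $|w|^2=w^{\mathsf T}C^+w$, where $C^+$ is the pseudoinverse. Every $w$ in this range satisfies $ww^{\mathsf T}\preceq|w|^2C$.

Let $w=v_j-v_{j'}$, with $j$ and $j'$ independent and uniform in $J$. Then $w$ lies in the range of $C$, and

$$\mathbb E\,ww^{\mathsf T}=2C,\qquad \mathbb E\,|w|^2=2s.$$

In particular, $|w|\le\sqrt{2s}\,n\le n^2$ always. Call $w$ *long* if $|w|\ge1$. The other differences contribute at most $C$ to $\mathbb E\,ww^{\mathsf T}$, so

$$C\preceq\mathbb E\big[ww^{\mathsf T}\mathbf 1_{w\text{ long}}\big]. \tag{15}$$

Scale each long $w$ to $\hat w=2^{-b}w$ with $1\le|\hat w|<2$. By (15), these vectors span the range of $C$. Choose $s$ of them with the largest absolute determinant in that space, and make them the columns of $E$.

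By Cramer's rule, each $\hat w$ is a combination of these columns with coefficients in $[-1,1]$. Hence $\hat w\hat w^{\mathsf T}\preceq sEE^{\mathsf T}$, and $ww^{\mathsf T}\preceq s|w|^2EE^{\mathsf T}$ for every long $w$. Now (15) gives $C\preceq2s^2EE^{\mathsf T}$. The bound $|\hat w|<2$ gives $EE^{\mathsf T}\preceq4sC$. Thus $C=EY_0E^{\mathsf T}$, where $Y_0$ is symmetric with eigenvalues in $[1/(4s),\,2s^2]$.

Round the entries of $Y_0$ toward zero to multiples of $\eta/(4r^2)$, obtaining $Y$. The error has operator norm at most $s\eta/(4r^2)\le\eta/(4s)$. So $(1-\eta)Y_0\preceq Y\preceq(1+\eta)Y_0$. The matrix $M=EYE^{\mathsf T}$ is on the list and satisfies (14). □

**Algorithm 2 (Approximate Search).**

**Input:** a rational matrix $A$ of rank at most $r$, a shape $k\times l$, and a rational accuracy $0<\varepsilon<1$.

**Output:** a $k\times l$ submatrix.

**Initialization:** factor $A$ and compute $\mathcal M_\eta$ for $\eta=\varepsilon/3$.

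**Iteration** over $M\in\mathcal M_\eta$:

1. Use Lemma 5 to find $k$ rows $I$ minimizing $\operatorname{tr}(C_IM)$.
2. Use Lemma 5 to find $l$ columns $J$ minimizing $\operatorname{tr}(C_JC_I)$.
3. Keep $(I,J)$ if its score is the smallest so far.

**Theorem 3.** Algorithm 2 runs in time $(2r/\varepsilon)^{O(r^2)}n^{O(r)}$. The score of its output is at most $1+\varepsilon$ times the minimum score of a $k\times l$ submatrix.

*Proof.* The time bound follows from Lemmas 5 and 6. Let $(I^*,J^*)$ be optimal, and consider an iteration in which $M$ satisfies (14) for $J^*$. Then

$$(1-\eta)H(I,J)\le(1-\eta)H(I,J^*)\le\operatorname{tr}(C_IM)\le\operatorname{tr}(C_{I^*}M)\le(1+\eta)H(I^*,J^*).$$

Finally, $(1+\eta)/(1-\eta)\le1+\varepsilon$. □

### Node Deletion

Cheng and Church showed that deleting rows of above-average residue lowers the score. Their estimate gives no decrease when all rows have the same mean squared residue. In low rank, we can guarantee a decrease in every case by also moving the mean. This turns an approximation of the score into an approximation of the size.

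For a list of reals $f=(f_1,\dots,f_k)$, let $\mathbb Ef$ be its mean, and put

$$\operatorname{dev}(f)=\mathbb E(f-\mathbb Ef)_+=\tfrac12\,\mathbb E|f-\mathbb Ef|.$$

This is a seminorm.

**Lemma 7.** Let $1\le d<k$. After the $d$ largest entries of $f$ are deleted, the mean of the rest is at most $\mathbb Ef-(d/k)\operatorname{dev}(f)$.

*Proof.* Let $S_j$ be the sum of the $j$ largest entries of $f-\mathbb Ef$. This sequence is concave, has $S_0=S_k=0$, and has maximum $\Delta=k\operatorname{dev}(f)$. Hence

$$S_d\ge\Delta\min\Big(\frac dk,\frac{k-d}k\Big)\ge\frac{\Delta\,d(k-d)}{k^2}.$$

The mean of the remaining entries is $\mathbb Ef-S_d/(k-d)$. □

**Lemma 8.** Let $(I,J)$ be a submatrix of a matrix of rank at most $r$. Let $0<\varepsilon<1$, and suppose $k'=\lfloor(1-\varepsilon)|I|\rfloor\ge1$. Then some $I'\subset I$ with $|I'|=k'$ satisfies

$$H(I',J)\le\Big(1-\frac{\varepsilon^2}{16r^2}\Big)H(I,J). \tag{16}$$

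The same holds for columns.

*Proof.* Write $H=H(I,J)$. We may assume $H>0$. For $i\in I$, let $x_i$ be the vector of residues of row $i$, divided by $\sqrt{|J|}$. These vectors have mean zero, span at most $r$ dimensions, and satisfy $\mathbb E\|x\|^2=H$. For every non-empty $I'\subset I$,

$$H(I',J)=\min_z\frac1{|I'|}\sum_{i\in I'}\|x_i-z\|^2.$$

The list $f^z_i=\|x_i-z\|^2$ has mean $H+\|z\|^2$. By Lemma 7 with $d=\lceil\varepsilon|I|\rceil$, every $z$ yields a set $I'$ of size $k'$ with

$$H(I',J)\le H+\|z\|^2-\varepsilon\operatorname{dev}(f^z). \tag{17}$$

If $\operatorname{dev}(f^0)\ge H/(2r)$, then $z=0$ proves (16).

Otherwise, choose a unit vector $e$ such that the numbers $\xi_i=x_i\cdot e$ have $\mathbb E\xi^2\ge H/r$. For every $i$,

$$\xi_i^2\le\sqrt H\,|\xi_i|+(\|x_i\|^2-H)_+,$$

as one sees by treating $|\xi_i|\le\sqrt H$ and $|\xi_i|>\sqrt H$ separately. Averaging shows that $\mathbb E|\xi|\ge\sqrt H/(2r)$.

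For $\tau>0$ we have $f^{-\tau e}-f^{\tau e}=4\tau\xi$. Since $\mathbb E\xi=0$,

$$\operatorname{dev}(f^{-\tau e})+\operatorname{dev}(f^{\tau e})\ge\operatorname{dev}(4\tau\xi)=2\tau\,\mathbb E|\xi|.$$

For one of $z=\pm\tau e$, the right side of (17) is therefore at most $H+\tau^2-\varepsilon\tau\,\mathbb E|\xi|$. With $\tau=\varepsilon\,\mathbb E|\xi|/2$, this equals $H-\varepsilon^2(\mathbb E|\xi|)^2/4$, which gives (16). □

**Theorem 4.** Let $\delta\ge0$ and $0<\varepsilon<1$ be rational. Let $K^*$ be the side of a largest square δ-bicluster in a matrix of rank at most $r$. A square δ-bicluster of side at least $\lfloor(1-\varepsilon)K^*\rfloor$ can be found in time $(2r/\varepsilon)^{O(r^2)}n^{O(r)}$.

*Proof.* Put $\zeta=\varepsilon^2/(16r^2)$. Run Algorithm 2 with accuracy $\zeta$ for every square shape, and return the largest δ-bicluster found. A single entry always qualifies, so we may assume $k'=\lfloor(1-\varepsilon)K^*\rfloor\ge1$.

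Apply Lemma 8 to the rows and then to the columns of an optimal bicluster. This gives a $k'\times k'$ submatrix of score at most $(1-\zeta)\delta$. For that shape, Algorithm 2 returns a score of at most $(1+\zeta)(1-\zeta)\delta\le\delta$. □

## Discussion

Under ETH, Theorems 1 and 2 determine the exponent of exact biclustering in rank $r$ up to a constant factor, for all three measures of size. Two features of the problem are needed for the exponent to be quadratic.

The first is a positive threshold. For $\delta=0$, Theorem 3 solves all three problems exactly in time $(2r)^{O(r^2)}n^{O(r)}$, because an approximation of a zero score is zero. The perimeter problem is then polynomial in any rank. To see this, guess one row $i_0$ and one column $j_0$ of the solution. A submatrix containing them has score zero exactly when $a_{ij}-a_{ij_0}-a_{i_0j}+a_{i_0j_0}$ vanishes on it, and a zero block of maximum perimeter can be found by bipartite matching. By Theorem 1, every positive rational threshold makes this problem NP-hard.

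The second is exactness. Theorems 3 and 4 move the quadratic exponent from $n$ to $1/\varepsilon$. For the score, it cannot be removed altogether. Accuracy $\varepsilon=1/(2K)$ separates the two cases of Lemma 3, so the proof of Theorem 1 also excludes, under ETH, a $(1+\varepsilon)$-approximation of the minimum score in time $f(r)(n/\varepsilon)^{o(r^2)}$.

The algorithms serve to locate these exponents and are not proposed for practical data analysis. We have not determined the best constant in front of $r^2$, or whether the exponent $O(r)$ in Theorems 3 and 4 can be lowered.
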